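\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Dg}{\mathrm{Dg}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ch}{ch}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Cardinality-Free Discriminativity of the\\ Sliced Wasserstein Kernel for Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are often fed to learning algorithms through the Sliced Wasserstein kernel of Carri\`ere, Cuturi and Oudot. The underlying distance $\SW$ is known to dominate the first diagram distance $d_1$, but with a loss of order $N^2$ for diagrams with $N$ points. We show that the dependence on $N$ disappears for the diagram distances $d_p$ with $p>2$, including the bottleneck distance. If one of the two diagrams has all its persistences bounded by $h$, then
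$$d_p\le C_p\,\SW\sqrt{\log(2+h/\SW)},$$
whatever the number of points. For $p<2$ there is no modulus of continuity independent of $N$, and at the threshold we prove $d_2\le C\log(2N)\,\SW$. For every $p\in[1,\infty]$, we determine the best constant in a linear bound of $d_p$ by $\SW$ up to logarithmic factors: it is $N^{\max\{1/p-1/2,\,0\}}$.
\end{abstract}

\section{Introduction}

Topological data analysis describes a data set by a persistence diagram, a planar multiset with one point for each topological feature. Diagrams are compared by optimal matchings, which define the diagram distances $d_p$. The bottleneck distance $d_\infty$ has a special role, since it is the one that appears in the stability theorem~\cite{CEH}.

\paragraph{Kernels and large diagrams.}
To bring diagrams within reach of kernel methods, Carri\`ere, Cuturi and Oudot~\cite{CCO} introduced a conditionally negative definite distance $\SW$. Their main result is that, for diagrams with at most $N$ points,
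\begin{equation}\label{eq:CCO}
\frac{d_1}{2+4N(2N-1)}\le \SW\le 2\sqrt2\,d_1 .
\end{equation}
The lower bound, called discriminativity, says little about diagrams with thousands of points. For instance, it leaves open whether many small displacements can hide one large difference from $\SW$.

\paragraph{Related work.}
A first line of work looks for linear bounds. Some dependence on $N$ is unavoidable for $d_1$, because planar transport does not embed in $L^1$~\cite{NS}; see also~\cite{CB}. Bagchi et al.~\cite{TEMPLE} obtain the sharp upper constant $4\sqrt2/\pi$ in~\eqref{eq:CCO}, and quote the quadratic lower bound. Variants of order $p$, with constants depending on $N$, are studied in~\cite{UP}. For point clouds with quadratic cost, Dym et al.~\cite{Dym} place the best distortion of sorted projections between orders $\sqrt N$ and $N^2$. Niles-Weed and Shkrob~\cite{NWS} get a constant at most linear in the number of atoms, provided that all the mass moves to a nearest atom. They also give examples that match their bound up to logarithms.

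A second line of work proves H\"older bounds for arbitrary probability measures on a ball~\cite{Bonnotte,CFMW,Zighem}. The result closest to ours is that of Zighem~\cite[Remark 3.6]{Zighem}. In the plane and for $p>2$, it bounds the $p$th power of the $p$-Wasserstein distance by the sliced $1$-Wasserstein distance, and this exponent is sharp. The bound is homogeneous in the mass, so it yields $d_p\le C_p\SW^{1/p}$ for diagrams of any cardinality in the unit disc. For the bottleneck distance, this gives every H\"older exponent below $1/2$.

\paragraph{Contributions.}
We raise this exponent to $1$, up to the square root of a logarithm, for all $p>2$. The only parameter in the bound is the largest persistence of one of the diagrams (Theorem~\ref{th:free}), and the bound extends to infinite diagrams. For diagrams with at most $N$ points, we prove (Theorem~\ref{th:N})
$$d_2\le C\log(2N)\,\SW,\qquad d_p\le C_p\,N^{\max\{1/p-1/2,\,0\}}\sqrt{\log(2N)}\;\SW\quad(p\ne2).$$
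The powers of $N$ are optimal, and so is the threshold $p=2$ (Proposition~\ref{prop:ex}).

The gain over general measures comes from the fact that multiplicities are integers. We regard the points as the zeros and poles of a rational function $\Rat$. They can be matched through the region where $\Rat$ is far from being real, and we show that this region meets every line in a set of length at most about $\SW$. Joining singularities along the level curves of a circle-valued map is an idea of Almgren, Browder and Lieb~\cite{ABL}. Sodin and Tsirelson~\cite{ST} used logarithmic potentials to bound matchings of zeros. We do not know whether the logarithmic factors in our bounds are needed.

\section{Background}

\subsection{Persistence Diagrams}

A {\em persistence diagram} is a multiset of points $(\text{birth},\text{death})\in\R^2$ lying strictly above the diagonal $\Delta$. Diagrams are finite unless stated otherwise. The {\em persistence} of a point is its death minus its birth, and $\pi_\Delta$ is the orthogonal projection onto $\Delta$.

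\paragraph{Distances.}
In a partial bijection between two diagrams, a matched pair $(z,w)$ costs $\|z-w\|_\infty$ and an unmatched point $z$ costs $\|z-\pi_\Delta(z)\|_\infty$. For $1\le p\le\infty$, the distance $d_p$ is the least $\ell^p$ norm of the list of costs. It is nonincreasing in $p$.

\paragraph{Notation.}
We identify $\R^2$ with $\C$. The letters $C,c$ denote positive absolute constants, and $C_p$ a constant that depends only on $p$. They may change from line to line. The length or area of a set $Y$ is written $|Y|$. We set $P_\rho(t)=\rho/(\pi(\rho^2+t^2))$ and $P=P_1$.

\subsection{The Sliced Wasserstein Distance}\label{sec:SW}

Given two diagrams $\Dg_1\neq\Dg_2$, let
$$\xi=\sum_{z\in\Dg_1}(\delta_z-\delta_{\pi_\Delta(z)})-\sum_{z\in\Dg_2}(\delta_z-\delta_{\pi_\Delta(z)}).$$
After cancellations, $\xi=\sum_{j=1}^{2n}\varepsilon_j\delta_{z_j}$, where $\varepsilon_j=\pm1$, $\sum_j\varepsilon_j=0$ and $1\le n\le|\Dg_1|+|\Dg_2|$. Points of the same sign may coincide, and points of opposite signs are distinct. Let $\Sigma$ be the set of the $z_j$, and let $I^\pm=\{j:\varepsilon_j=\pm1\}$.

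For a unit vector $\theta$, put $F_\theta(t)=\xi(\{z:\langle z,\theta\rangle\le t\})$. On the line, the $1$-Wasserstein distance is the $L^1$ distance between distribution functions. Hence the definition of~\cite{CCO} reads
\begin{equation}\label{eq:S}
S:=\SW(\Dg_1,\Dg_2)=\frac1{2\pi}\int_{\mathbb S_1}\|F_\theta\|_1\dd\theta .
\end{equation}
We have $S>0$, since almost every projection is injective on $\Sigma$.

We will also index lines by their slope. In any orthonormal coordinates, write $z_j=x_j+\ii y_j$ and
$$F(s,t)=\frac12\sum_j\varepsilon_j\sgn(t-x_j-sy_j).$$
Then $|F|\le n$, and $F(s,t)=F_\theta(t/\sqrt{1+s^2})$ almost everywhere, where $\theta=(1,s)/\sqrt{1+s^2}$. Since $\mathrm{d}\theta=\mathrm{d}s/(1+s^2)$,
\begin{equation}\label{eq:slope}
\int_\R\|F(s,\cdot)\|_1\,(1+s^2)^{-3/2}\dd s=\pi S .
\end{equation}

Finally, let $W_p$ be the minimum of $(\sum_{i\in I^+}|z_i-z_{\gamma(i)}|^p)^{1/p}$ over the bijections $\gamma:I^+\to I^-$. Then
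\begin{equation}\label{eq:dW}
d_p(\Dg_1,\Dg_2)\le W_p .
\end{equation}
To see this, match the cancelled points to themselves, and keep the pairs that have both ends off $\Delta$. Any other point of a diagram was paired with a point of $\Delta$, so leaving it unmatched costs no more.

\subsection{Singular Integrals}

We use the convention $\hat g(\tau)=\int g(t)e^{-\ii\tau t}\dd t$. The Hilbert transform $\Hil g(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(t')}{t-t'}\dd t'$ has multiplier $-\ii\sgn\tau$. One has $\Hil P(t)=t/(\pi(1+t^2))$. Since $\sum_j\varepsilon_j=0$, one also has, for all real numbers $c_j$,
\begin{equation}\label{eq:log}
\Hil\Big[\frac12\sum_j\varepsilon_j\sgn(\cdot-c_j)\Big](t)=\frac1\pi\sum_j\varepsilon_j\log|t-c_j| .
\end{equation}
We need three classical facts. See~\cite[Chapters I--II]{Stein70} for the first two, and~\cite[Chapter VI, \S4.4, Proposition 2 and its proof]{Stein93} for the third.

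\begin{itemize}
\item[(F1)] $\Hil$ is an isometry of $L^2$, is of weak type $(1,1)$, and has norm at most $C/(q-1)$ on $L^q$ for $1<q\le2$. Splitting $g$ at height $1$ and using the first two properties gives
\begin{equation}\label{eq:weak}
|\{|\Hil g|\ge1/64\}|\le C\|g\|_q^q\qquad(1\le q\le2).
\end{equation}
By Fubini's theorem, the same bounds hold in $\R^2$ for the Hilbert transform along any fixed direction.

\item[(F2)] Given $g_0\in L^1\cap L^2(\R^2)$ and $\Lambda>0$, one can write $g_0=g+\sum_Qe_Q$, with convergence in $L^1$ and $L^2$. Here the $Q$ are disjoint squares, each $e_Q$ is supported in $Q$ and has mean zero, and
$$\|g\|_\infty\le4\Lambda,\quad\|g\|_1\le\|g_0\|_1,\quad\sum_Q\|e_Q\|_1\le2\|g_0\|_1,\quad\sum_Q|Q|\le\|g_0\|_1/\Lambda.$$

\item[(F3)] Let $\mathfrak m$ be smooth on $\R^2\setminus\{0\}$, with $|\partial^\alpha\mathfrak m(\zeta)|\le D|\zeta|^{-|\alpha|}$ for $|\alpha|\le4$. Away from the origin, the kernel of the Fourier multiplier $\mathfrak m$ is a $C^1$ function $\mathcal K$ with $|\nabla\mathcal K(w)|\le CD|w|^{-3}$.
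\end{itemize}

\section{Discriminativity of the Sliced Wasserstein Kernel}

\subsection{The Rational Function of Two Diagrams}

We keep the notation of Section~\ref{sec:SW}. The proofs revolve around the following set $Z$.

\begin{defin}
Let $\Rat(z)=\prod_j(z-z_j)^{\varepsilon_j}$ and $u=\log|\Rat|$. We set
\begin{align*}
Z&=\{z\notin\Sigma:\ \arg\Rat(z)\in[\pi/4,3\pi/4]\ \mathrm{mod}\ \pi\},\\
Z(r,R)&=\{z\in Z:\ r\le\dist(z,\Sigma)\le R\}.
\end{align*}
The {\em chord length} of a Borel set $Y\subset\C$ is $\ch(Y)=\sup_L|Y\cap L|$, where $L$ ranges over the lines that miss $\Sigma$.
\end{defin}

In Section~\ref{sec:transport} we bound $W_p^2$ by $S$ times a weighted sum of chord lengths of subsets of $Z$. In Section~\ref{sec:chords} we bound these chord lengths by $S$ times a logarithm. We start with two properties of $u$. The first says that $\xi$ can be transported inside $Z$.

\begin{lem}\label{lem:flux}
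If $f:\C\to\R$ is Lipschitz and constant outside a compact set, then
$$\int f\dd\xi\le C\int_Z|\nabla f|\,|\nabla u| .$$
\end{lem}

\begin{proof}
Fix a smooth $\pi$-periodic function $\eta$ of mean $1$, supported in $[\pi/4,3\pi/4]+\pi\mathbb Z$. Write $\eta=1+\beta'$ with $\beta$ smooth and $\pi$-periodic. The function $v=\beta(\arg\Rat)$ is single-valued, bounded, and smooth off the finite set $\Sigma$. Its gradient is locally integrable, so $v\in W^{1,1}_{\rm loc}(\C)$. The Cauchy--Riemann equations give
$$\beta'(\arg\Rat)\nabla u=(\partial_yv,-\partial_xv),$$
and this field is divergence-free in the sense of distributions. Therefore
$$\operatorname{div}\big(\eta(\arg\Rat)\nabla u\big)=\operatorname{div}\nabla u=2\pi\xi.$$
Since $\xi(\C)=0$, we may assume that $f$ has compact support. Testing against mollifications of $f$ yields $2\pi\int f\dd\xi=-\int\eta(\arg\Rat)\langle\nabla u,\nabla f\rangle$. The integrand vanishes outside $Z$.
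\end{proof}

The second property is a pointwise form of the smoothed Radon inversion used in~\cite{CFMW,Zighem}.

\begin{lem}\label{lem:field}
For each $\rho>0$ there is a function $E_\rho$ such that $0\le E_\rho\le S/\rho$, $\int_YE_\rho\le S\ch(Y)$ for every Borel set $Y$, and
$$|\nabla u(z)|\le\sum_{j:\,|z-z_j|<\rho}\frac1{|z-z_j|}+\frac C\rho E_\rho(z)\qquad(z\notin\Sigma).$$
\end{lem}

\begin{proof}
Let $E_\rho(z)=\frac1{2\pi}\int_{\mathbb S_1}(P_\rho*|F_\theta|)(\langle z,\theta\rangle)\dd\theta$. The first two claims follow from~\eqref{eq:S} and Fubini's theorem.

Fix a smooth radial probability density $\Phi$ supported in the unit disc, and let $\varphi$ be its one-dimensional marginal. Let $\Phi_\rho,\varphi_\rho$ be the probability densities obtained by dilating them by $\rho$. By Newton's theorem,
$$\nabla(\Phi_\rho*\log|\cdot|)(z)=\frac z{|z|^2}\int_{|w|<|z|}\Phi_\rho.$$
So $|\nabla u-\nabla(\Phi_\rho*u)|$ is bounded by the sum in the statement.

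The mean of $\log|\langle z,\theta\rangle|$ over $\theta$ is $\log|z|-\log2$. With~\eqref{eq:log}, this gives $u(z)=\frac12\int_{\mathbb S_1}\Hil F_\theta(\langle z,\theta\rangle)\dd\theta$. Hence
$$\nabla(\Phi_\rho*u)(z)=\frac12\int_{\mathbb S_1}\big(F_\theta*\Hil(\varphi_\rho')\big)(\langle z,\theta\rangle)\,\theta\dd\theta .$$
As $\varphi'$ is smooth, compactly supported and of mean zero, $|\Hil(\varphi')|\le CP$. By scaling, $|\Hil(\varphi_\rho')|\le CP_\rho/\rho$, which proves the last claim.
\end{proof}

\subsection{From Matchings to Chords}\label{sec:transport}

In this section $1\le p\le3$ and $W=W_p$. We first build a dual potential that has some slack at each point $z_j$. The slack will absorb the singularities of $\nabla u$. We truncate the cost at $W$, which is harmless for integer masses; a similar observation is made in~\cite{TEMPLE}.

\begin{lem}\label{lem:dual}
There are a Lipschitz function $f$, constant on $\{\dist(\cdot,\Sigma)\ge W\}$, and a $16$-Lipschitz function $\ell$, such that $(2n)^{-1/p}W\le\ell\le17W$, $|\nabla f|\le24\,\ell^{p-1}$ almost everywhere, and
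$$\int f\dd\xi\ge\frac12W^p+\frac12\sum_j\ell(z_j)^p .$$
\end{lem}

\begin{proof}
Consider the metric $\bar d(z,w)=\min\{|z-w|,W\}$. The optimal assignment cost for $\bar d^{\,p}$ is still $W^p$, since a bijection with an edge longer than $W$ pays $W^p$ for that edge alone. By linear programming duality, there are real numbers $\alpha_j$ with
$$\sum_j\varepsilon_j\alpha_j=W^p,\qquad\alpha_i-\alpha_j\le\bar d(z_i,z_j)^p\quad(i\in I^+,\ j\in I^-).$$
Define
$$A(z)=\max_{i\in I^+}\big(\alpha_i-8\bar d(z,z_i)^p\big),\qquad B(z)=\min_{j\in I^-}\big(\alpha_j+8\bar d(z,z_j)^p\big).$$
Suppose that $i$ and $j$ attain these extrema at $z$. Since $p\le3$, we have $\bar d(z_i,z_j)^p\le4\bar d(z,z_i)^p+4\bar d(z,z_j)^p$, and so
\begin{equation}\label{eq:gap}
B(z)-A(z)\ge4\bar d(z,z_i)^p+4\bar d(z,z_j)^p .
\end{equation}
Let $f=(A+B)/2$ and $\ell=(B-A+W^p/(2n))^{1/p}$. Then $f$ is constant on the required set, and $\ell\ge(2n)^{-1/p}W$. Some pair $(i,j)\in I^+\times I^-$ has $\alpha_i\ge\alpha_j$, so $B-A\le16W^p$ and $\ell\le17W$.

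By~\eqref{eq:gap}, every index $j$ that attains one of the extrema at $z$ has $\bar d(z,z_j)\le\ell(z)$. Thus $|\nabla A|,|\nabla B|\le8p\,\ell^{p-1}$ almost everywhere. This gives the bound on $\nabla f$, and $|\nabla\ell|\le16$ by the chain rule.

Finally, $A(z_i)\ge\alpha_i$ for $i\in I^+$ and $B(z_j)\le\alpha_j$ for $j\in I^-$. Hence, for every $j$,
$$\varepsilon_jf(z_j)\ge\varepsilon_j\alpha_j+\tfrac12\big(\ell(z_j)^p-W^p/(2n)\big).$$
Summing over the $2n$ indices concludes the proof.
\end{proof}

\begin{prop}\label{prop:transport}
There is an absolute constant $\kappa>0$ with the following property. Let $J=\lceil p^{-1}\log_2(2n)\rceil$, $\lambda_k=2^{-k}W$ and $r_k=\kappa^2\lambda_k\min\{1,\sqrt{\lambda_k/S}\}$. Then
$$W^2\le CS\sum_{k=-4}^J2^{k(2-p)}\ch\big(Z(r_k,W)\big).$$
\end{prop}

\begin{proof}
Take $f$ and $\ell$ from Lemma~\ref{lem:dual}, and let
$$Y_k=\{z\in Z:\ \dist(z,\Sigma)\le W,\ \lambda_k\le\ell(z)<2\lambda_k\}.$$
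Since $\lambda_J\le\ell<2\lambda_{-4}$, Lemmas~\ref{lem:flux} and~\ref{lem:dual} give
\begin{equation}\label{eq:start}
W^p+\sum_j\ell(z_j)^p\le C\sum_{k=-4}^J\lambda_k^{p-1}\int_{Y_k}|\nabla u| .
\end{equation}
Let $n_k$ be the number of indices $j$ with $\ell(z_j)\ge\lambda_k/2$. Summing a geometric series, we get $\sum_k\lambda_k^pn_k\le16\sum_j\ell(z_j)^p$. Let $\kappa\le1/32$; the constants below do not depend on it. As $\ell$ is $16$-Lipschitz, every $z_j$ within distance $\kappa\lambda_k$ of $Y_k$ is counted by $n_k$.

We integrate the bound of Lemma~\ref{lem:field} over $Y_k$, with $\rho=\kappa\lambda_k\ge r_k$. There are three contributions.
\begin{itemize}
\item The sum over the nearby points contributes at most $2\pi\kappa\lambda_kn_k$.
\item The part of $Y_k$ at distance less than $r_k$ from $\Sigma$ has area at most $\pi r_k^2n_k$. There, $E_\rho/\rho$ contributes at most $\pi r_k^2n_kS/\rho^2\le\pi\kappa^2\lambda_kn_k$.
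\item The rest of $Y_k$ lies in $Z(r_k,W)$. There, $E_\rho/\rho$ contributes at most $S\ch(Z(r_k,W))/(\kappa\lambda_k)$.
\end{itemize}
So the right-hand side of~\eqref{eq:start} is at most
$$C\kappa\sum_j\ell(z_j)^p+\frac{CS}\kappa\sum_{k=-4}^J\lambda_k^{p-2}\ch\big(Z(r_k,W)\big).$$
Fix $\kappa$ with $C\kappa\le1$, absorb the first term on the left, and divide by $W^{p-2}$.
\end{proof}

\subsection{From Chords to Slices}\label{sec:chords}

We work in orthonormal coordinates in which all $y_j\ne0$. Fix a smooth even function $\phi$, supported in $[-1,1]$, with integral $1$. For a function of $(s,t)$, the symbol $\phi*$ denotes convolution in $s$, and $\Hil_s,\Hil_t$ denote the Hilbert transforms in each variable. For $\chi:\R\to\R$, let
$$F_\chi(s,t)=\frac12\sum_j\varepsilon_j\chi(y_j)\sgn(t-x_j-sy_j),\qquad M_\chi=F_\chi-\phi*F_\chi .$$
Put $s_j(t)=(t-x_j)/y_j$. The $j$th term of $M_\chi(s,t)$ vanishes unless $|s-s_j(t)|\le1$.

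The function $F_{\sgn}$ is obtained from $F$ by reversing the signs of the points below the real axis. It takes integer values, and this forces it to oscillate at each real point of $Z$.

\begin{lem}\label{lem:integer}
For every Borel set $Y\subset Z\cap\R$,
$$|Y|\le CS+2\,\big|\{(s,t)\in[2,6]\times Y:\ |M_{\sgn}(s,t)|\ge1/16\}\big| .$$
\end{lem}

\begin{proof}
Write $G=F_{\sgn}$ and $M=M_{\sgn}$. Then $G(s,t)=\frac12\sum_j\varepsilon_j\sgn(s_j(t)-s)$. Almost everywhere this is half a sum of $2n$ signs, hence an integer. Also, $G(\cdot,t)$ has compact support. Since $t-z_j=-\ii y_j(1+\ii s_j(t))$ and $\sum_j\varepsilon_j=0$,
\begin{equation}\label{eq:arg}
\frac1\pi\arg\Rat(t)\equiv\frac1\pi\sum_j\varepsilon_j\arctan s_j(t)=\int G(v,t)P(v)\dd v\pmod1 .
\end{equation}

For $s\in[2,3]$, let $\phi_s=2\phi(\cdot-s)-\phi(\cdot-2s)$. As $G$ is an integer, for almost every $(s,t)$ we have
\begin{equation}\label{eq:int}
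\int G(v,t)\phi_s(v)\dd v=2(G-M)(s,t)-(G-M)(2s,t)\equiv M(2s,t)-2M(s,t)\pmod1 .
\end{equation}

We now compare the integrals in~\eqref{eq:arg} and~\eqref{eq:int}. The function $\phi_s$ has integral $1$ and first moment $0$. So $\Hil\phi_s(v)$, like $\Hil P(v)$, equals $1/(\pi v)+O(|v|^{-3})$ at infinity. Hence $\psi_s=\Hil(P-\phi_s)$ satisfies
$$|\psi_s(v)|\le C(1+v^2)^{-3/2},$$
uniformly in $s\in[2,3]$. Moreover $\int\psi_s=0$, because $\hat\psi_s$ tends to $0$ at the origin. By~\eqref{eq:log},
$$\Hil_sG=-\frac1\pi\sum_j\varepsilon_j\log|s-s_j(t)|=-\Hil_tF+\frac1\pi\sum_j\varepsilon_j\log|y_j| .$$
Since $\Hil$ is an isometry of $L^2$ and $\int\psi_s=0$, we obtain, for almost every $t$,
\begin{equation}\label{eq:diff}
\int G(v,t)(P-\phi_s)(v)\dd v=-\int\Hil_tF(v,t)\,\psi_s(v)\dd v=-\Hil g_s(t),
\end{equation}
where $g_s=\int F(v,\cdot)\psi_s(v)\dd v$. Exchanging $\Hil$ with this integral is legitimate: for fixed $\xi$ we have $\|F(v,\cdot)\|_2=O((1+|v|)^{1/2})$, so the integral converges absolutely in $L^2$. By~\eqref{eq:slope}, $\|g_s\|_1\le CS$.

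Equations~\eqref{eq:arg}--\eqref{eq:diff} show that, almost everywhere on $[2,3]\times\R$,
$$\frac1\pi\arg\Rat(t)\equiv M(2s,t)-2M(s,t)-\Hil g_s(t)\pmod1 .$$
For $t\in Y$, the left-hand side is at distance at least $1/4$ from the integers. So one of $|M(2s,t)|$, $|M(s,t)|$, $|\Hil g_s(t)|$ is at least $1/16$. By~\eqref{eq:weak}, the third case occurs on a subset of $[2,3]\times\R$ of area at most $CS$. The result follows, since $[2,3]\times Y$ has area $|Y|$.
\end{proof}

Passing from $F$ to $F_{\sgn}$ is essentially a double Hilbert transform, which is not of weak type $(1,1)$. This is the source of our logarithms. Fix a smooth even function $\vartheta$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For $0<a\le b$, let
$$\chi_{a,b}(y)=\sgn(y)\big(\vartheta(y/b)-\vartheta(2y/a)\big).$$
This function is smooth, is supported in $\{a/2\le|y|\le2b\}$, and equals $\sgn y$ for $a\le|y|\le b$. By scaling,
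\begin{equation}\label{eq:chi}
\int|y|^k\,|\chi_{a,b}^{(k+1)}(y)|\dd y\le C\qquad(k=0,1,2).
\end{equation}

\begin{lem}\label{lem:weak}
For $\chi=\chi_{a,b}$, one has
$$\big|\{(s,t)\in[2,6]\times\R:\ |M_\chi(s,t)|\ge1/16\}\big|\le CS\log\big(2\min\{n,b/a\}\big).$$
\end{lem}

\begin{proof}
Dilating the points $z_j$ together with $a$ and $b$ multiplies both sides by the same factor. So we may assume that $a=1$.

\emph{Step 1: a multiplier formula.} Let hats denote Fourier transforms in $t$. For $\tau\ne0$,
$$\hat F(s,\tau)=\sum_j\frac{\varepsilon_j}{\ii\tau}e^{-\ii\tau(x_j+sy_j)},\qquad
\hat M_\chi(s,\tau)=\sum_j\frac{\varepsilon_j}{\ii\tau}\chi(y_j)\big(1-\hat\phi(\tau y_j)\big)e^{-\ii\tau(x_j+sy_j)} .$$
The Schwartz function $\Gamma_\tau(s)=\frac{|\tau|}{2\pi}\hat\chi(s\tau)$ has Fourier transform $\omega\mapsto\chi(-\omega/\tau)$. Hence
\begin{equation}\label{eq:conv}
\hat M_\chi(s,\tau)=\int(\Gamma_\tau-\phi*\Gamma_\tau)(s-v)\,\hat F(v,\tau)\dd v .
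\end{equation}
Let $F_0=F\,\mathbf 1_{\{|s|\le10\}}$. This function is bounded and compactly supported, and $\|F_0\|_1\le CS$ by~\eqref{eq:slope}. The part $|v|\le10$ of~\eqref{eq:conv} contributes $TF_0$ to $M_\chi$, where $T$ is the operator on $L^2(\R^2)$ with multiplier
$$\mathfrak m(\omega,\tau)=\chi(-\omega/\tau)\,(1-\hat\phi(\omega)).$$

\emph{Step 2: large slopes.} For $s\ne0$ we have $\Gamma_\tau(s)=-\ii\sgn(\tau)\hat K(s,\tau)$, where
$$K(s,t)=\frac{\chi'(t/s)}{2\pi s|s|}.$$
By~\eqref{eq:chi}, $\|\partial_s^2K(s,\cdot)\|_1\le C|s|^{-3}$. Since $\phi$ is even, Taylor's formula shows that $\tilde K=K-\phi*K$ satisfies $\|\tilde K(s,\cdot)\|_1\le C|s|^{-3}$ for $|s|\ge4$. For $s\in[2,6]$, let
$$V(s,t)=\int_{|v|>10}\int_\R\tilde K(s-v,t-t')F(v,t')\dd t'\dd v .$$
The integral in $v$ converges absolutely in $L^1$ and in $L^2$, and $\|V(s,\cdot)\|_1\le CS$ by~\eqref{eq:slope}. Thus
$$M_\chi=TF_0+\Hil_tV\quad\text{almost everywhere on }[2,6]\times\R.$$
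By~\eqref{eq:weak}, the part of this strip where $|\Hil_tV|\ge1/64$ has area at most $CS$. It remains to bound $|\{|TF_0|\ge1/32\}|$.

\emph{Step 3: bounded functions.} We have
$$\chi(-\omega/\tau)=-\frac12\sgn(\tau)\int\chi'(y)\sgn(\omega+y\tau)\dd y.$$
Let $\Hil^{(y)}$ be the Hilbert transform along the vector $(1,y)$. Then $T=\Hil_tT'$, where
$$T'g=\frac12\int\chi'(y)\,\Hil^{(y)}(g-\phi*g)\dd y.$$
By (F1) and~\eqref{eq:chi}, $T'$ has norm at most $C/(q-1)$ on $L^q$ for $1<q\le2$. Let $g\in L^1$ satisfy $\|g\|_\infty\le\Lambda$ with $\Lambda\ge3$, and take $q=1+1/\log\Lambda$. Then~\eqref{eq:weak} gives
\begin{equation}\label{eq:bounded}
|\{|Tg|\ge1/64\}|\le C\|T'g\|_q^q\le C(C\log\Lambda)^q\Lambda^{q-1}\|g\|_1\le C\|g\|_1\log\Lambda .
\end{equation}
With $g=F_0$ and $\Lambda=3n$, this proves the bound $CS\log(2n)$.

\emph{Step 4: the bound without $n$.} Write $\zeta=(\omega,\tau)$. On the support of $\mathfrak m$ we have $1/2\le|\omega/\tau|\le2b$, so $|\omega|\ge|\zeta|/3$ and $|\tau|\ge|\zeta|/(3b)$. There, the derivatives of $\omega/\tau$ of order $k\in\{1,\dots,4\}$ are at most $Cb^{2k}|\zeta|^{-k}$, and those of $\hat\phi(\omega)$ are at most $C|\zeta|^{-k}$. Since $a=1$, the derivatives of $\chi$ up to order $4$ are bounded by $C$. By (F3), the kernel of $T$ satisfies
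$$|\nabla\mathcal K(w)|\le D|w|^{-3},\qquad\text{with }D=Cb^8\ge4.$$

Apply (F2) to $F_0$ at height $D^2$, so that $F_0=g+\sum_Qe_Q$. By~\eqref{eq:bounded}, $|\{|Tg|\ge1/64\}|\le CS\log(2b)$. Let $DQ$ be the square with the same center $w_Q$ as $Q$ and $D$ times its side $l_Q$. The squares $DQ$ have total area at most $\|F_0\|_1\le CS$. As $e_Q$ has mean zero,
$$\int_{\R^2\setminus DQ}|Te_Q|\le C\|e_Q\|_1\int_{\R^2\setminus DQ}\frac{Dl_Q}{|w-w_Q|^3}\dd w\le C\|e_Q\|_1 .$$
Summing over $Q$ and using Markov's inequality, we get $|\{|T\sum_Qe_Q|\ge1/64\}|\le CS$. This proves the bound $CS\log(2b)$.
\end{proof}

\begin{prop}\label{prop:chords}
One has $\ch(Z)\le CS\log(2n)$. Moreover, if $\Sigma$ lies in a strip of width $w$, then for all $r,R>0$,
$$\ch\big(Z(r,R)\big)\le CS\log\Big(2+\frac{w+R}r\Big).$$
\end{prop}

\begin{proof}
Applying an isometry to $z$ and to all the $z_j$ either preserves or conjugates $\Rat(z)$. It therefore carries $Z$ along, and it preserves $S$. So it is enough to consider the line $L=\R$, with all $y_j\ne0$.

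For the first bound, take $a=\min_j|y_j|$ and $b=\max_j|y_j|$. Then $M_{\sgn}=M_{\chi_{a,b}}$, and Lemmas~\ref{lem:integer} and~\ref{lem:weak} apply.

For the second, we may assume that $r\le R$. After a reflection in $\R$, the strip has direction $(\cos\gamma,\sin\gamma)$ with $\gamma\in[0,\pi/2]$. Let $Y=Z(r,R)\cap\R$, and suppose that the index $j$ contributes to $M_{\sgn}$ or to some $M_\chi$ at a point $(s,t)\in[2,6]\times Y$. Then $s_j=s_j(t)$ lies in $[1,7]$, and $z_j-t=y_j(-s_j+\ii)$. It follows that
$$r\le|z_j-t|\le8|y_j|.$$
The component of $z_j-t$ across the strip has absolute value $|y_j|(s_j\sin\gamma+\cos\gamma)\ge|y_j|$. It is at most $w+R$, because $t$ is within distance $R$ of the strip. So $a\le|y_j|\le b$ for $a=r/8$ and $b=w+R$. Hence $M_{\sgn}=M_{\chi_{a,b}}$ on $[2,6]\times Y$, and the two lemmas apply again.
\end{proof}

\subsection{Metric Equivalence}

We can now prove the two main results. Together with the stability bound $\SW\le2\sqrt2\,d_1$ of~\cite{CCO}, they place $\SW$ between $d_2$ and $d_1$, up to a logarithmic factor. For $h>0$, let
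$$\Omega_h(x)=x\sqrt{\log(2+h/x)},\qquad\Omega_h(0)=0.$$
This function is continuous and increasing on $[0,\infty)$.

\subsubsection{Arbitrary cardinality}

\begin{thm}\label{th:free}
Let $2<p\le\infty$. Let $\Dg_1,\Dg_2$ be two diagrams, and assume that every point of $\Dg_1$ has persistence at most $h$. Then
$$d_p(\Dg_1,\Dg_2)\le C_p\,\Omega_h\big(\SW(\Dg_1,\Dg_2)\big).$$
\end{thm}

\begin{proof}
We may assume that $\Dg_1\ne\Dg_2$, and that $p\le3$ since $d_p$ is nonincreasing in $p$. By~\eqref{eq:dW}, it suffices to bound $W=W_p$. There is nothing to prove if $W\le S$, so let $W>S$.

The points of $\Dg_2$ have persistence at most $h+2d_\infty\le h+2W$. Hence $\Sigma$ lies in a strip of width $h+2W$ along $\Delta$. Since $W>S$, the radii of Proposition~\ref{prop:transport} satisfy $r_k\ge c\,2^{-3k/2}W$ for $k\ge-4$. Proposition~\ref{prop:chords} then gives
$$\ch\big(Z(r_k,W)\big)\le CS\log\Big(2+C2^{3k/2}\,\frac{h+3W}W\Big)\le C(k+5)\,S\log(2+h/S).$$
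By Proposition~\ref{prop:transport},
$$W^2\le CS^2\log(2+h/S)\sum_{k\ge-4}(k+5)\,2^{k(2-p)}.$$
The series converges because $p>2$.
\end{proof}

The theorem transfers to the kernel $k_{\rm SW}=\exp(-\SW/(2\sigma^2))$. The distance $d_{\rm SW}$ that this kernel induces in its Hilbert space satisfies $d_{\rm SW}^2=2-2k_{\rm SW}$. If $d_{\rm SW}\le1$, then $\SW\le2\sigma^2d_{\rm SW}^2$, and therefore $d_p\le C_p\,\Omega_h(2\sigma^2d_{\rm SW}^2)$ for $p>2$.

Finiteness of the diagrams is not needed either.

\begin{prop}
Theorem~\ref{th:free} holds for countable diagrams whose persistences have a finite sum, with $\SW$ given by~\eqref{eq:S}. On this space, convergence for $\SW$ implies convergence for $d_p$ for every $p>2$.
\end{prop}

\begin{proof}
A point and its projection contribute to $F_\theta$ a function whose $L^1$ norm is at most the persistence of the point. So $F_\theta$ is defined by a series that converges in $L^1$, uniformly in $\theta$. Finite truncations of a diagram converge to it both for $\SW$ and for $d_1\ge d_p$, and the inequality passes to the limit. For the last claim, take $\Dg_1$ to be the limit of the sequence.
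\end{proof}

\subsubsection{Bounded cardinality}

\begin{thm}\label{th:N}
For any two diagrams with at most $N$ points each, one has
$$d_p\le\begin{cases}
C_p\,N^{1/p-1/2}\sqrt{\log(2N)}\;\SW&\text{if }1\le p<2,\\
C\log(2N)\;\SW&\text{if }p=2,\\
C_p\sqrt{\log(2N)}\;\SW&\text{if }2<p\le\infty.
\end{cases}$$
\end{thm}

\begin{proof}
Again we may assume that the diagrams differ and that $p\le3$. Propositions~\ref{prop:transport} and~\ref{prop:chords} give
$$W_p^2\le CS^2\log(2n)\sum_{k=-4}^J2^{k(2-p)},\qquad J=\lceil p^{-1}\log_2(2n)\rceil.$$
The sum is at most $C_pn^{2/p-1}$ if $p<2$, at most $C\log(2n)$ if $p=2$, and at most $C_p$ if $p>2$. We conclude with $n\le2N$ and~\eqref{eq:dW}.
\end{proof}

\section{Metric Distortion}

We now show that neither the powers of $N$ nor the threshold $p=2$ can be improved. The example is a discrete version of the thin perturbation with matching moments of Carlier et al.~\cite{CFMW}.

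\begin{prop}\label{prop:ex}
For all $N\ge1$ and $1\le p\le\infty$, there are two distinct diagrams with at most $N$ points each such that
$$d_p\ge c\,N^{\max\{1/p-1/2,\,0\}}\,\SW.$$
For each $p<2$, there is a sequence of pairs of diagrams, all contained in one bounded set, with $\SW\to0$ and $d_p\ge c$.
\end{prop}

\begin{proof}
If $p\ge2$ or $N<4$, compare a one-point diagram with the empty one. Otherwise, let $m=\lfloor N/4\rfloor$ and $\delta=m^{-1/2}$. Use orthonormal coordinates in which the half-plane above $\Delta$ is $\{y>-1\}$. Fix a smooth function $\Psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and strictly increasing on $[0,1]$. For $1\le i\le m$, define $t_i\in[0,1]$ by $\Psi(t_i)=i/m$.

For $0\le k\le3$, place the points $(t_i,k\delta)$, with multiplicity $\binom3k$, in $\Dg_1$ if $k$ is even and in $\Dg_2$ if $k$ is odd. Each diagram has $4m$ points. Every point of $\Dg_1$ is at Euclidean distance at least $\delta$ from $\Dg_2\cup\Delta$, so
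$$d_p\ge(4m)^{1/p}\delta/\sqrt2\ge m^{1/p-1/2}.$$

The two diagrams have the same projection onto $\Delta$. Thus, almost everywhere,
$$F(s,t)=\sum_{k=0}^3(-1)^k\binom3k\lfloor m\Psi(t-ks\delta)\rfloor .$$
Removing the integer parts changes $\|F(s,\cdot)\|_1$ by at most $8$. What is left is $m$ times a third difference of $\Psi$ with step $s\delta$. Hence
$$\|F(s,\cdot)\|_1\le8+Cm\min\{|s\delta|^3,|s\delta|\}.$$
Splitting the integral~\eqref{eq:slope} at $|s|=1/\delta$ gives $\SW\le C+Cm\delta^2\le C$. This proves the first claim. For the second, dilate both diagrams by the factor $m^{1/2-1/p}$ about a fixed point of $\Delta$, and let $m\to\infty$.
\end{proof}

\begin{rem}
Theorem~\ref{th:free} fails if real multiplicities are allowed. Multiplying all masses by $\epsilon$ multiplies $\SW$ by $\epsilon$, but it multiplies the transport distance of order $p$ by $\epsilon^{1/p}$.
\end{rem}

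\section{Conclusion}

The Sliced Wasserstein distance controls the bottleneck distance, and every $d_p$ with $p>2$, almost linearly and regardless of the number of points. A polynomial dependence on the cardinality occurs exactly for $p<2$, where its exponent is $1/p-1/2$. In particular, the distortion in~\eqref{eq:CCO} lies between $c\sqrt N$ and $C\sqrt{N\log(2N)}$. Two questions remain open: whether $d_p\le C_p\,\SW$ holds for $p>2$ with no logarithm, and whether $d_2$ admits a modulus of continuity independent of $N$.

\end{document}
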